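# A Short Proof of Convergence for GRPO and TIC-GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) and its trajectory-level variant TIC-GRPO take several clipped gradient steps on each sampled group of responses. The paper that introduced TIC-GRPO bounds the average squared policy gradient of both algorithms, using two separate arguments and fifteen lemmas. We prove both theorems by one elementary argument with four short lemmas. The algorithms, assumptions and step sizes are unchanged. The resulting bounds are stronger: the group-size term improves from $|G|^{-1/2}$ to $|G|^{-1}$, and the inverse token probabilities disappear from the GRPO bound.

## 1 Introduction

GRPO (Shao et al., 2024) trains a language model with the clipped objective of PPO (Schulman et al., 2017), using rewards standardized within a group of responses in place of a critic. The manuscript *TIC-GRPO: Provable and Efficient Optimization for Reinforcement Learning from Human Feedback*, cited here as [TIC], proposes a variant with one importance ratio per response. Its Theorems 5.1 and 5.2 give stationarity bounds for the two algorithms, assuming only a Lipschitz score and a bounded reward.

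Three things make these theorems difficult. The score may be unbounded. The group is reused, so the inner iterates depend on the samples. The advantages are divided by a standard deviation computed from those same samples. In [TIC], the GRPO update is split into four terms and the TIC-GRPO update into six, and the error terms are estimated one by one.

We instead compare the whole inner loop, for each realized group, with its first step repeated $K$ times. One random number $Z$ controls the comparison. If $Z\le1$, the loop stays in a small ball where the update changes little. If $Z>1$, the required inequality holds because the objective and its gradient are bounded. The first step is on-policy, so what remains is the variance of a sample mean.

**Contributions**

- One self-contained proof covers both algorithms and every step size. It needs no change of measure, no recursion for moments of the iterates, and no concentration bound for the group standard deviation.
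- The group-size term becomes $\mathcal O(1/|G|)$, with a constant independent of the vocabulary size.
- The inverse-probability factor in the GRPO theorem is shown to be unnecessary.

**Related Work** The closest argument is that of Döring et al. (2026) for PPO. They too handle sample reuse by comparing sampled inner gradients with the sampled gradient at the start of the cycle. They assume uniformly bounded scores and advantage estimates with controlled bias. Lemmas A.1–A.3 below replace those assumptions. Jin et al. (2024) study PPO-Clip with possibly unbounded scores.

Later analyses of GRPO concern different settings. The revised version of [TIC] (Pang et al., 2026) draws fresh groups at every inner step and omits the standard deviation. It tracks the dependence on the horizon, which we do not optimize, and its GRPO bound for $K\ge2$ retains inverse token probabilities. He et al. (2026) analyze asynchronous TIC-GRPO with unstandardized advantages, a lower bound on token probabilities, and conditionally unbiased raw updates. The main finite-sample results of Zhou et al. (2026) concern on-policy updates without standardization.

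Several ingredients are borrowed. From [TIC] we take the use of the classical self-bounding inequality for log-probabilities, and the bound on a clipping indicator by $|\rho-1|/\epsilon$. Our directional score bound is a form of the Fisher information identity. Smoothness of the objective under moment conditions on the score appears in Papini et al. (2022) and Yuan et al. (2022). Completing the square and telescoping are standard for stochastic gradient methods (Ghadimi & Lan, 2013; Ajalloeian & Stich, 2020). All of these are proved below in the form needed.

## 2 Preliminaries: GRPO and TIC-GRPO

### 2.1 Setup

As in [TIC], fix a prompt, a vocabulary $\mathcal V$ with $|\mathcal V|\ge2$, and a horizon $T$. Let $\mathcal Y$ be the set of possible complete responses. A response $y$, written $s_T$ in [TIC], has length $1\le|y|\le T$. Padding with the stop token shows that $|\mathcal Y|\le|\mathcal V|^T$. For $\theta\in\mathbb R^l$, the probability and score of $y$ are

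$$p_\theta(y)=\prod_{t=1}^{|y|}\pi_\theta(y_t\mid y_{<t}),\qquad g_\theta(y)=\nabla\log p_\theta(y).$$

The token probabilities are positive and differentiable in $\theta$, so that their scores exist. We write $\mathbb E_\theta$ and $\operatorname{Var}_\theta$ for the mean and variance under $p_\theta$. Given a reward $r$, the objective is

$$J(\theta)=\mathbb E_\theta[f],\qquad f(y)=r(y)/|y|. \tag{1}$$

**Remark.** Eq. (2) of [TIC] displays an undivided reward and a KL term. That paper drops the KL term in its Section 2.3, and its gradient calculations and proofs use (1); see its Section 3 and Appendices B, C.4.4 and C.4.5. The division is necessary for its TIC-GRPO theorem. If $r(y)=|y|$, all TIC-GRPO advantages vanish and the iterates never move, although $\nabla\mathbb E_\theta[r]$ need not be zero.

### 2.2 Review of the Two Algorithms

A group $G=(y_1,\dots,y_{|G|})$ consists of independent responses drawn from $p_{\theta_{\rm old}}$. Put $x_i=r(y_i)$ for GRPO and $x_i=f(y_i)$ for TIC-GRPO. For a fixed $\delta>0$, the advantages are

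$$A_i=\frac{x_i-\mu}{\sigma+\delta},\qquad \mu=\frac1{|G|}\sum_i x_i,\qquad \sigma^2=\frac1{|G|}\sum_i(x_i-\mu)^2.$$

A *factor* of a response $y$ is a function $q(\theta)$ that is either one of its token probabilities or their product $p_\theta(y)$. Its importance ratio is $\rho_q(\theta)=q(\theta)/q(\theta_{\rm old})$. For GRPO, let $Q_i$ list the $|y_i|$ token probabilities of $y_i$. For TIC-GRPO, let $Q_i$ contain only $p_\theta(y_i)$.

**Optimization objective** Both surrogates have the form

$$\mathcal L(\theta)=\frac1{|G|}\sum_i\frac{A_i}{|Q_i|}\sum_{q\in Q_i}c_i(\rho_q(\theta)).$$

Here $c_i(\rho)=\min\{\rho,1+\epsilon_{\rm high}\}$, except that GRPO uses $c_i(\rho)=\max\{\rho,1-\epsilon_{\rm low}\}$ when $A_i<0$. Both margins are positive. Up to terms constant in $\theta$, these are Eqs. (5) and (10) of [TIC].

**Update rule** Outer iteration $n$ sets $\theta_{\rm old}=\theta_{n,0}$, draws one new group, and uses its surrogate for $K$ steps:

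$$\theta_{n,s+1}=\theta_{n,s}+\eta\nabla\mathcal L(\theta_{n,s})\quad(0\le s<K),\qquad\theta_{n+1,0}=\theta_{n,K}. \tag{2}$$

At the corner of $c_i$, any value in $[0,1]$ may serve as its derivative.

## 3 A Common Form of the Gradient Term

Write $d=\nabla\mathcal L$ and $\chi_{i,q}=c_i'(\rho_q)$. Then

$$d(\theta)=\frac1{|G|}\sum_i\frac{A_i}{|Q_i|}\sum_{q\in Q_i}\chi_{i,q}(\theta)\,\rho_q(\theta)\,\nabla\log q(\theta). \tag{3}$$

Let $\epsilon=\min\{\epsilon_{\rm low},\epsilon_{\rm high}\}$ for GRPO and $\epsilon=\epsilon_{\rm high}$ for TIC-GRPO. No clipping occurs when $|\rho_q-1|<\epsilon$, so

$$0\le\chi_{i,q}\le1,\qquad 1-\chi_{i,q}\le|\rho_q-1|/\epsilon. \tag{4}$$

This is the only property of clipping that we use. At $\theta_{\rm old}$, every $\rho_q$ and $\chi_{i,q}$ equals one, and therefore

$$d(\theta_{\rm old})=\frac1{\sigma+\delta}\cdot\frac1{|G|}\sum_i\big(f(y_i)-\mu\,b(y_i)\big)\,g_{\theta_{\rm old}}(y_i), \tag{5}$$

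where $b(y)=1/|y|$ for GRPO and $b(y)=1$ for TIC-GRPO.

## 4 Convergence Results

We work under Assumptions 5.1 and 5.2 of [TIC].

**Assumption 4.1 (Lipschitz score).** *For every token probability, the map $\theta\mapsto\nabla\log\pi_\theta(y_t\mid y_{<t})$ is $L$-Lipschitz, where $L>0$.*

**Assumption 4.2 (Bounded reward).** *For some $R>0$, every response satisfies $|r(y)|\le R$.*

The quantity to be bounded is

$$\mathcal E_N=\frac1N\sum_{n=1}^N\sum_{s=0}^{K-1}\mathbb E\|\nabla J(\theta_{n,s})\|^2.$$

The initialization $\theta_{1,0}$ and the integers $N,|G|\ge1$ are arbitrary. Constants in $\mathcal O(\cdot)$ depend only on $T,K,L,R,\delta$ and $\epsilon$.

### 4.1 Results for GRPO

**Theorem 4.1 (Convergence of GRPO).** *Under Assumptions 4.1 and 4.2, GRPO with $\eta=1/(\log|\mathcal V|\sqrt N)$ satisfies*

$$\mathcal E_N=\mathcal O\!\left(\frac{\log|\mathcal V|}{\sqrt N}+\frac1{|G|}+\overline\sigma_N^2\right),\qquad\overline\sigma_N^2=\frac1N\sum_{n=1}^N\mathbb E\big[\operatorname{Var}_{\theta_{n,0}}(|y|)\big].$$

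Theorem 5.1 of [TIC] has $|G|^{-1/2}$ as its second term. Its first term carries the extra factor $\sqrt{\mathbb E[\mathcal M_N^2]}$, where $\mathcal M_N\ge1$ is the largest inverse probability of a sampled token. It therefore follows from Theorem 4.1.

### 4.2 Results for TIC-GRPO

**Theorem 4.2 (Convergence of TIC-GRPO).** *Under Assumptions 4.1 and 4.2, TIC-GRPO with $\eta=\min\big\{\frac1{\log|\mathcal V|\sqrt N},\frac1{4K(1+\epsilon_{\rm high})RL}\big\}$ satisfies*

$$\mathcal E_N=\mathcal O\!\left(\frac{\log|\mathcal V|}{\sqrt N}+\frac1{|G|}\right).$$

This implies Theorem 5.2 of [TIC], whose second term is $|G|^{-1/2}$. The two bounds now differ only by the length variance, which enters through the nonconstant function $b$ in (5). Appendix A proves both theorems.

## References

[TIC] Anonymous. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. Manuscript under double-blind review. Theorem and equation numbers refer to this version.

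A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

L. Döring, D. Schmidt, M. Melcher, S. Kassing, B. Wille, T. Aach, and S. Weissmann. An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386, 2026.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

Q. He, R. Jin, J. Luo, S. Zou, and Y. Liang. Asynchronous LLM post-training: Group-mass capping and convergence analysis. arXiv:2610.01896, 2026.

R. Jin, S. Li, and B. Wang. On stationary point convergence of PPO-Clip. In *ICLR*, 2024.

L. Pang, J. Luo, and R. Jin. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833, revised version for *NeurIPS*, 2026.

M. Papini, M. Pirotta, and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 111, 2022.

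J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

R. Yuan, R. M. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. In *AISTATS*, 2022.

H. Zhou, K. Ye, E. Xu, J. Zhu, Y. Yang, S. Gong, and C. Shi. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

## A Theoretical Analysis and Proofs

Assumptions 4.1 and 4.2 hold throughout. Set

$$\Lambda=TL,\qquad H=T\log|\mathcal V|,\qquad\tau=(16\Lambda H)^{-1/2}.$$

Then $|\mathcal Y|\le e^H$, $H>1/2$ and $\Lambda\tau^2\le1/4$.

### A.1 Proof Sketch

Fix an outer iteration and condition on the past, so that only its group is random. Abbreviate $\theta=\theta_{n,0}$, $\theta_s=\theta_{n,s}$ and $v=\nabla J(\theta)$. First, one random number controls the update on the whole ball of radius $\tau$ around $\theta$.

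**Lemma A.1.** *There is a function $W\ge0$ of the group, with $\mathbb E[W^2]\le13(3+1/\epsilon)^2$, such that for all $\|h\|\le\tau$,*

$$\|d(\theta+h)\|\le W/\tau,\qquad\|d(\theta+h)-d(\theta)\|\le W\|h\|/\tau^2.$$

These bounds hold for all $h$ at once, so $h$ may depend on the group. This lets us replace the inner loop by its first step.

**Lemma A.2.** *Let $Z=\eta KW/\tau^2$. For every group, every $\eta>0$ and all $0\le s\le K$,*

$$J(\theta_K)\ge J(\theta)+\eta K\langle v,d(\theta)\rangle-3RZ^2,\qquad\|\nabla J(\theta_s)\|^2\le\|v\|^2+6R^2\Lambda Z.$$

Finally, the first step points uphill on average, up to the error terms in the theorems.

**Lemma A.3.** *The on-policy update satisfies*

$$\mathbb E\langle v,d(\theta)\rangle\ge\frac{\|v\|^2}{2(R+\delta)}-\frac{R^2\Lambda}{\delta}\left(\frac2{|G|}+\operatorname{Var}_\theta(b)\right).$$

Summing over the outer iterations then gives both theorems.

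### A.2 Auxiliary Lemma

**Lemma A.4.** *The following hold at every $\theta\in\mathbb R^l$.*

*(i) Every factor $q$ of $y$ satisfies $\|\nabla\log q(\theta)\|^2\le2\Lambda\log(1/p_\theta(y))$.*

*(ii) $\mathbb E_\theta[g_\theta]=0$, and $\mathbb E_\theta\langle u,g_\theta\rangle^2\le\Lambda$ for every unit vector $u$. Moreover, $\|\nabla J(\theta)\|\le R\sqrt\Lambda$.*

*(iii) The remainder $D(\theta,h)=J(\theta+h)-J(\theta)-\langle\nabla J(\theta),h\rangle$ satisfies $|D(\theta,h)|\le R\Lambda\|h\|^2$, and $\nabla J$ is $6R\Lambda$-Lipschitz.*

### A.3 Complete Proofs

#### A.3.1 The Proof of Lemma A.4

For any factor $q$, the map $\nabla\log q$ is a sum of at most $T$ token scores and is therefore $\Lambda$-Lipschitz. Integrating along a segment gives

$$q(\theta+h)\ge q(\theta)\exp\!\Big(\langle\nabla\log q(\theta),h\rangle-\tfrac\Lambda2\|h\|^2\Big). \tag{6}$$

(i) Take $h=\nabla\log q(\theta)/\Lambda$ in (6), and use $q(\theta+h)\le1$ and $q(\theta)\ge p_\theta(y)$.

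(ii) Differentiating $\sum_yp_\theta(y)=1$ gives $\mathbb E_\theta[g_\theta]=0$. Apply (6) to $p_\theta(y)$ with $h=tu$ and sum over $y$:

$$\mathbb E_\theta\, e^{t\langle u,g_\theta\rangle}\le e^{\Lambda t^2/2}.$$

Expanding both sides to second order at $t=0$ gives $\mathbb E_\theta\langle u,g_\theta\rangle^2\le\Lambda$. By Cauchy–Schwarz, $\langle u,\nabla J(\theta)\rangle=\mathbb E_\theta[f\langle u,g_\theta\rangle]\le R\sqrt\Lambda$.

(iii) By (6) and $e^x\ge1+x$,

$$p_{\theta+h}(y)\ge p_\theta(y)\Big(1+\langle g_\theta(y),h\rangle-\tfrac\Lambda2\|h\|^2\Big).$$

Multiply by $R\pm f(y)\in[0,2R]$ and sum over $y$. This gives $\pm D(\theta,h)\ge-R\Lambda\|h\|^2$. Consequently, whenever $\|k\|=\|h\|$,

$$\langle\nabla J(\theta+h)-\nabla J(\theta),k\rangle=D(\theta,h+k)-D(\theta,h)-D(\theta+h,k)\le6R\Lambda\|h\|^2.$$

Maximizing over $k$ proves the Lipschitz bound. ∎

#### A.3.2 The Proof of Lemma A.1

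For a response $y$, put

$$a(y)=\frac{\log(1/p_\theta(y))}{8H},\qquad m(y)=a(y)+\frac12.$$

Consider one term of (3), belonging to a factor $q$ of $y$, and write $\psi=\nabla\log q$. By Lemma A.4(i) and the Lipschitz property of $\psi$, for all $\|h\|\le\tau$,

$$\tau\|\psi(\theta+h)\|\le\sqrt a+\Lambda\tau^2\le\big(a+\tfrac14\big)+\tfrac14=m. \tag{7}$$

Let $t=\|h\|/\tau\le1$, and evaluate this term's $\rho$ and $\chi$ at $\theta+h$. Integrating (7) along the segment gives $|\log\rho|\le tm$. Hence $|\rho-1|\le e^{tm}-1\le te^m$ by convexity. By (4),

$$|\chi\rho-1|\le\chi|\rho-1|+(1-\chi)\le(1+1/\epsilon)\,te^m.$$

Since $m\le e^m$, it follows that

$$\tau\|\chi\rho\,\psi(\theta+h)-\psi(\theta)\|\le|\chi\rho-1|\,m+\Lambda\tau^2t\le(2+1/\epsilon)\,te^{2m}.$$

Adding $\tau\|\psi(\theta)\|\le m$ also gives $\tau\|\chi\rho\,\psi(\theta+h)\|\le(3+1/\epsilon)e^{2m}$.

Insert these two bounds into (3). Because $\frac1{|G|}\sum_iA_i^2=\sigma^2/(\sigma+\delta)^2\le1$, Cauchy–Schwarz yields both claimed inequalities with

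$$W=(3+1/\epsilon)\Big(\frac1{|G|}\sum_ie^{4m(y_i)}\Big)^{1/2}.$$

Finally, $\mathbb E_\theta[1/p_\theta]=|\mathcal Y|$ and $1/(2H)\le1$, so Jensen's inequality gives

$$\mathbb E_\theta\big[e^{4m}\big]=e^2\,\mathbb E_\theta\big[p_\theta^{-1/(2H)}\big]\le e^2|\mathcal Y|^{1/(2H)}\le e^{5/2}<13.\qquad∎$$

#### A.3.3 The Proof of Lemma A.2

By Lemma A.4(ii), $\tau\|v\|\le R\sqrt\Lambda\,\tau\le R/2$.

*Case $Z>1$.* Lemma A.1 gives $\eta K\|d(\theta)\|\le\tau Z$. Since $|J|\le R$,

$$J(\theta)-J(\theta_K)+\eta K\langle v,d(\theta)\rangle\le2R+RZ/2\le3RZ^2.$$

The second claim holds because $\|\nabla J\|^2\le R^2\Lambda$ everywhere.

*Case $Z\le1$.* By Lemma A.1, a step taken from within distance $\tau$ of $\theta$ has length at most $\eta W/\tau=\tau Z/K$. By induction, $\|\theta_s-\theta\|\le s\tau Z/K\le\tau Z\le\tau$ for all $s\le K$. The second bound of Lemma A.1 then gives

$$\|\theta_K-\theta-\eta Kd(\theta)\|\le\eta\sum_{s<K}\|d(\theta_s)-d(\theta)\|\le\eta K\,\frac{W}{\tau^2}\,\tau Z=\tau Z^2.$$

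By Lemma A.4(iii),

$$J(\theta_K)-J(\theta)-\eta K\langle v,d(\theta)\rangle\ge-\|v\|\tau Z^2-R\Lambda\tau^2Z^2\ge-RZ^2.$$

By Lemma A.4(ii) and (iii),

$$\|\nabla J(\theta_s)\|^2-\|v\|^2\le2R\sqrt\Lambda\,\|\nabla J(\theta_s)-v\|\le2R\sqrt\Lambda\cdot6R\Lambda\tau Z\le6R^2\Lambda Z.\qquad∎$$

#### A.3.4 The Proof of Lemma A.3

Choose a unit vector $u$ with $v=\|v\|u$, and put $X(y)=\langle u,g_\theta(y)\rangle$. Then $\mathbb E_\theta[fX]=\|v\|$, while Lemma A.4(ii) gives $\mathbb E_\theta[X]=0$ and $\mathbb E_\theta[X^2]\le\Lambda$.

Let a bar denote an average over the group, and set $S=\overline{fX}-\mu\,\overline{bX}$. We have $2\|v\|S\ge\|v\|^2-(S-\|v\|)^2$ and $0\le\sigma\le R$. Thus, by (5), every group satisfies

$$\langle v,d(\theta)\rangle=\frac{\|v\|S}{\sigma+\delta}\ge\frac{\|v\|^2}{2(R+\delta)}-\frac{(S-\|v\|)^2}{2\delta}. \tag{8}$$

The responses are independent, $|f|\le R$, $|\mu|\le R$ and $|b|\le1$. Therefore

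$$\mathbb E(S-\|v\|)^2\le2\operatorname{Var}\big(\overline{fX}\big)+2R^2\,\mathbb E\Big[\big(\overline{bX}\big)^2\Big]\le\frac{2R^2\Lambda}{|G|}+2R^2\Big(\frac\Lambda{|G|}+\big(\mathbb E_\theta[bX]\big)^2\Big).$$

Since $X$ is centered, $(\mathbb E_\theta[bX])^2=\operatorname{Cov}_\theta(b,X)^2\le\Lambda\operatorname{Var}_\theta(b)$. Taking expectations in (8) finishes the proof. ∎

#### A.3.5 The Proof of Theorems 4.1 and 4.2

Let $\eta>0$ be arbitrary, and put

$$z=58(3+1/\epsilon)KLT^2\,\eta\log|\mathcal V|,\qquad B_N=\frac1N\sum_{n=1}^N\mathbb E\big[\operatorname{Var}_{\theta_{n,0}}(b)\big].$$

Since $16\sqrt{13}<58$, Lemma A.1 gives $\mathbb E[Z^2]\le z^2$, and hence $\mathbb E[Z]\le z$, in every outer iteration.

Take expectations in the first inequality of Lemma A.2, apply Lemma A.3, and sum over $n$. The increments of $J$ telescope to at most $2R$, so

$$2R\ge\frac{\eta K}{2(R+\delta)}\sum_{n=1}^N\mathbb E\|\nabla J(\theta_{n,0})\|^2-\eta KN\,\frac{R^2\Lambda}\delta\Big(\frac2{|G|}+B_N\Big)-3RNz^2.$$

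The second inequality of Lemma A.2 extends this to the inner iterates:

$$\mathcal E_N\le2(R+\delta)\left[\frac{2R}{\eta N}+\frac{3Rz^2}\eta+\frac{KR^2\Lambda}\delta\Big(\frac2{|G|}+B_N\Big)\right]+6KR^2\Lambda z.$$

As $\log|\mathcal V|\ge\log2$, both algorithms satisfy

$$\mathcal E_N=\mathcal O\!\left(\frac1{\eta N}+\eta\log^2|\mathcal V|+\frac1{|G|}+B_N\right). \tag{9}$$

For either prescribed step size,

$$\eta\log^2|\mathcal V|\le\frac{\log|\mathcal V|}{\sqrt N},\qquad\frac1{\eta N}\le\frac{\log|\mathcal V|}{\sqrt N}+\mathcal O\!\Big(\frac1N\Big)=\mathcal O\!\left(\frac{\log|\mathcal V|}{\sqrt N}\right).$$

For GRPO, $b=1/|y|$. The map $x\mapsto1/x$ is $1$-Lipschitz on $[1,\infty)$, so

$$\operatorname{Var}_\theta(b)\le\mathbb E_\theta\Big(\frac1{|y|}-\frac1{\mathbb E_\theta|y|}\Big)^2\le\operatorname{Var}_\theta(|y|).$$

Thus $B_N\le\overline\sigma_N^2$, and (9) proves Theorem 4.1. For TIC-GRPO, $b$ is constant, so $B_N=0$, and (9) proves Theorem 4.2. ∎
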